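\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Distributed TD(0) with a Single Lyapunov Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the linear speedup theorem of Liu and Olshevsky for distributed TD(0), in which $N$ agents learn from independent samples and exchange nothing until a final averaging step. The original proof and its simplest successor both need a convergence theorem for one agent, followed by a second analysis that transfers it to the average. We need neither. The error of the whole network is measured by one quadratic form, chosen so that expanding a square gives a closed recursion. All three parts of the theorem, with their original constants, then follow from one telescoping sum and one induction. The bounds also come out somewhat sharper: every term containing the noise variance is divided by $N$.
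\end{abstract}

\section{Introduction}

Temporal difference (TD) learning \citep{sutton1988learning} estimates the value of a policy from sampled transitions. When $N$ agents can simulate the same environment, the cheapest way for them to cooperate is to run TD(0) separately and average their answers. \citet{liu2021distributed} proved that this ``one-shot averaging'' divides the leading variance term of the error by $N$.

This paper gives a simpler proof of that result, which is Theorem 2 of their paper and the main theorem of its journal version \citep{liu2023distributed}. Their other theorem concerns a global state model, where the average of the iterates is itself an ordinary TD(0) run. We do not revisit it.

\subsection{Related Literature}

\noindent{\bf TD(0) with one agent:} \citet{tsitsiklis1997analysis} established convergence under linear function approximation. \citet{bhandari2018finite} obtained finite-time rates by the telescoping and induction arguments familiar from stochastic gradient descent, and we finish our proof in the same way. Following work of \citet{ollivier2018approximate} on reversible chains, \citet{liu2021temporal} expressed the expected progress of a TD step through a Dirichlet seminorm. \citet{mustafin2024closing} used the same expression to control the second moment of the step. Our Lemma~\ref{lem:direction} reproves these known facts; its constant $1+\gamma$ corresponds to the step-size threshold $2/(1+\gamma)$ of \citet{kobeissi2026fast}.

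\medskip
\noindent{\bf TD(0) with many agents:} Linear speedup has been extended to Markov sampling with periodic averaging \citep{khodadadian2022federated}, and to heterogeneous agents through expansions in products of random matrices \citep{mangold2024scafflsa}. The simplest earlier argument we know for one-shot averaging is due to \citet{tian2024one}, and we compare with it in Section~\ref{sec:main}. Adding a multiple of the agents' disagreement to the error of their average is a standard device in distributed optimization; see, e.g., \citet{pu2019sharp}. Our Lyapunov function is of this type. In that literature the added term decreases because the agents communicate. Here it decreases because of the TD updates themselves.

\subsection{Our Contribution}

Let $x_v$ be the error of agent $v$ and $\bar x$ the average error. The difficulty in the theorem is that $\|\bar x\|^2$ does not satisfy a recursion of its own, because the noise entering the average depends on the individual errors. We observe that
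\begin{equation}\label{eq:L}
L(x_1,\dots,x_N)=\|\bar x\|^2+\frac{4\beta}{N^2}\sum_{v=1}^N\|x_v\|^2
\end{equation}
does satisfy one, when $\beta$ is of the order of the largest step-size. The network can then be analyzed as if it were a single agent. Beyond elementary algebra, the proof uses only Jensen's inequality and the additivity of variance.

\section{Preliminaries}

We keep the setting of \citet{liu2021distributed}. Throughout, $\|\cdot\|$ is the Euclidean norm, and a bar over a vector denotes its average over the agents.

\subsection{Markov Decision Processes}

Consider a finite Markov Decision Process with state space $\mathcal S$, transition probabilities $\mathcal P(s'|s,a)$, rewards $r(s,a,s')$ and discount factor $\gamma\in(0,1)$. A fixed policy $\mu$ moves the state according to $P(s,s')=\sum_a\mu(a|s)\mathcal P(s'|s,a)$.

\begin{assumption}\label{ass:mc}
$P$ is irreducible and aperiodic.
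\end{assumption}

Write $\pi$ for the stationary distribution of $P$ and $D=\mathrm{diag}(\pi)$. By a \emph{sample} we mean a triple $(s,s',r)$ obtained by drawing $s\sim\pi$, $a\sim\mu(\cdot|s)$, $s'\sim\mathcal P(\cdot|s,a)$ and setting $r=r(s,a,s')$. Both $s$ and $s'$ have law $\pi$. The weighted norm and the Dirichlet seminorm of $V:\mathcal S\to\mathbb R$ are given by
\[
\|V\|_D^2=E\left[V(s)^2\right],\qquad
\|V\|_{\rm Dir}^2=\tfrac12E\left[(V(s')-V(s))^2\right].
\]

\subsection{Temporal Difference Learning}

The value function is approximated by $V_\theta(s)=\phi(s)^\top\theta$, where the features $\phi(s)\in\mathbb R^K$ are the rows of a matrix $\Phi$.

\begin{assumption}\label{ass:features}
The columns of $\Phi$ are linearly independent, and $\|\phi(s)\|\le1$ for every state $s$.
\end{assumption}

Fix $\omega>0$ no larger than the least eigenvalue of $\Phi^\top D\Phi$. Then
\begin{equation}\label{eq:omega}
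\omega\|x\|^2\le\|V_x\|_D^2\le\|x\|^2\qquad\text{for all }x\in\mathbb R^K,
\end{equation}
and in particular $\omega\le1$. For a sample, put $\psi=\phi(s)-\gamma\phi(s')$, and let
\[
A=E\left[\phi(s)\psi^\top\right],\qquad b=E\left[r\phi(s)\right].
\]
The fixed point $\theta^*$ of TD(0) is the solution of $A\theta=b$; the matrix $A$ is invertible by Lemma~\ref{lem:direction}(a). The TD error at the fixed point is $\delta^*=r-\psi^\top\theta^*$.

\subsection{The Local State Model}

At time $t$, agent $v\in\{1,\dots,N\}$ receives a sample $(s_v(t),s_v'(t),r_v(t))$. Under \emph{i.i.d.\ sampling}, these samples are independent across agents and times, and independent of the initial vectors. The initial vectors need only have finite second moments: they may be different, random, and dependent on one another. The agents run Algorithm~\ref{algo}.

\begin{algorithm}[ht]
\caption{TD(0) with one-shot averaging \citep{liu2021distributed}}\label{algo}
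\begin{algorithmic}[1]
\STATE Each agent $v$ starts from $\theta_v(0)$.
\FOR{$t=0$ to $T-1$ and each agent $v$}
\STATE $\delta_v(t)=r_v(t)-\left(\phi(s_v(t))-\gamma\phi(s_v'(t))\right)^\top\theta_v(t)$
\STATE $\theta_v(t+1)=\theta_v(t)+\alpha_t\delta_v(t)\phi(s_v(t))$
\ENDFOR
\STATE Each agent forms its time average $\hat\theta_v(T)=\frac1{T+1}\sum_{t=0}^T\theta_v(t)$.
\STATE Output $\bar\theta(T)=\frac1N\sum_v\theta_v(T)$ and $\hat\theta(T)=\frac1N\sum_v\hat\theta_v(T)$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:main}

The bounds involve the noise level and two measures of the initial error:
\[
\sigma^2=E\left[(\delta^*)^2\right],\qquad
R_0=E\|\bar\theta(0)-\theta^*\|^2,\qquad
\hat R_0=\max_vE\|\theta_v(0)-\theta^*\|^2.
\]
By convexity, $R_0\le\hat R_0$. Errors in the value function are measured by the convex quadratic
\[
f(x)=(1-\gamma)\|V_x\|_D^2+\gamma\|V_x\|_{\rm Dir}^2,
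\]
evaluated at $x=\theta-\theta^*$, for which $V_x=V_\theta-V_{\theta^*}$.

\begin{theorem}[{\citealp[Theorem 2]{liu2021distributed}}]\label{thm:main}
Under Assumptions \ref{ass:mc}--\ref{ass:features} and i.i.d.\ sampling, Algorithm~\ref{algo} satisfies the following bounds.

(a) If $\alpha_t=\alpha$ for all $t$, where $0<\alpha\le(1-\gamma)/8$, then
\[
E\left[f(\hat\theta(T)-\theta^*)\right]\le
\frac1T\left(\frac{R_0}{2\alpha}+\frac{4\hat R_0}{1-\gamma}\right)
+\frac{\alpha\sigma^2}{N}+\frac{8\alpha^2\sigma^2}{1-\gamma}.
\]

(b) If $T\ge64/(1-\gamma)^2$ and $\alpha_t=1/\sqrt T$ for all $t$, then
\[
E\left[f(\hat\theta(T)-\theta^*)\right]\le
\frac1{2\sqrt T}\left(R_0+\frac{2\sigma^2}{N}\right)
+\frac1T\cdot\frac{4\hat R_0+8\sigma^2}{1-\gamma}.
\]

(c) If $\alpha_t=\frac{\alpha}{t+\tau}$, where $\alpha=\frac2{(1-\gamma)\omega}$ and $\tau=\frac{16}{(1-\gamma)^2\omega}$, then with $\hat\zeta=\max\{2\alpha^2\sigma^2,\tau\hat R_0\}$,
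\[
E\|\bar\theta(t+1)-\theta^*\|^2\le
\frac{2\alpha^2\sigma^2/N}{t+\tau}+\frac{8\alpha^2\hat\zeta}{(t+\tau)^2}
+\frac{(\tau-1)^4R_0}{(t+\tau)^4}.
\]
\end{theorem}

The complete proof is in the supplementary information below. It yields the stronger estimates \eqref{eq:sharp-a} and \eqref{eq:sharp-c}, in which $\sigma^2$ appears only as $\sigma^2/N$. In particular, the last term of (a) can be divided by $N$, and the last term of (c) can be deleted.

\medskip
\noindent{\bf The choice of weight:} With step-size $\alpha$, the individual errors raise $\|\bar x\|^2$ by $O(\alpha^2)N^{-2}\sum_vf(x_v)$ per step in expectation. Meanwhile, to first order, each $\|x_v\|^2$ falls by $2\alpha f(x_v)$. Giving $\|x_v\|^2$ a weight of order $\alpha/N^2$ therefore cancels the increase. This weight is so small that the $N$ added terms bring in only $O(\alpha^3\sigma^2/N)$ of noise per step and $O(\alpha\hat R_0/N)$ of initial error, so the leading constants survive.

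\medskip
\noindent{\bf Comparison to earlier proofs:} \citet{liu2021distributed,liu2023distributed} also start by expanding a square, but the individual errors remain in their recursion as an input. They bound this input twice: by a separate summed estimate for (a) and (b), and by the $O(1/t)$ theorem of \citet{bhandari2018finite} for (c). Part (c) then requires unrolling the recursion and estimating the resulting products and sums. With \eqref{eq:L} there is no such input, and these steps disappear.

\citet{tian2024one} use the independence of entire runs to split the error of the average into diagonal and cross terms. They bound the former by a single-agent convergence theorem and the latter by a second recursion for the mean iterate. Their result covers Markov sampling and TD($\lambda$), which we do not treat, but it is an analogue of (c) only. Even for i.i.d.\ samples, bounding the two groups separately does not recover (a). The diagonal terms contribute order $\hat R_0/(N\alpha T)$, whereas (a) allows only $R_0$, which may vanish, to be divided by $\alpha$. The proof here obtains all three parts from one recursion, without deriving a rate for an individual agent or for the mean iterate.

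\medskip
\noindent{\bf Additional communication:} We use only the independence of the fresh samples, so the runs themselves need not be independent. Suppose that after any step the agents mix their parameters by a doubly stochastic matrix. This preserves $\bar x$ and, by convexity, does not increase $\sum_v\|x_v\|^2$. Hence it does not increase $L$, and Lemma~\ref{lem:step} and Theorem~\ref{thm:main} remain valid for every such communication schedule.

\section{Conclusion}

The linear speedup of one-shot averaging follows from the usual single-agent argument for TD(0), carried out with the quadratic form \eqref{eq:L} in place of the squared distance. This proves the theorem of Liu and Olshevsky in full, with slightly better lower-order terms.

\clearpage
\appendix
\section*{Supplementary Information}

\section{Notation and a Preliminary Result}

For a sample and a vector $x\in\mathbb R^K$, the TD direction at $\theta^*+x$ is
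\[
g(x)=(\delta^*-\psi^\top x)\,\phi(s).
\]
Since $A\theta^*=b$, its mean is $E[g(x)]=-Ax$.

\begin{lemma}\label{lem:direction}
For every $x\in\mathbb R^K$:

(a) $x^\top Ax=f(x)$, and $(1-\gamma)\omega\|x\|^2\le f(x)\le2\|x\|^2$;

(b) $\|Ax\|^2\le(1+\gamma)f(x)$, and $E\|g(x)\|^2\le2\sigma^2+2(1+\gamma)f(x)$.
\end{lemma}

\begin{proof}
Let $p=E[V_x(s)^2]=E[V_x(s')^2]$ and $q=E[V_x(s)V_x(s')]$, so that $|q|\le p$. Note that $\psi^\top x=V_x(s)-\gamma V_x(s')$.

(a) We have $\|V_x\|_D^2=p$ and $\|V_x\|_{\rm Dir}^2=p-q$, so $f(x)=p-\gamma q=x^\top Ax$. This lies between $(1-\gamma)p$ and $2p$, and Eq.~\eqref{eq:omega} gives the two bounds.

(b) Expanding,
\[
E\left[(\psi^\top x)^2\right]=(1+\gamma^2)p-2\gamma q
=(1+\gamma)f(x)-\gamma(1-\gamma)(p+q)\le(1+\gamma)f(x).
\]
Both claims follow, since $\|\phi(s)\|\le1$ gives $\|Ax\|^2\le E[(\psi^\top x)^2]$ by Jensen's inequality, and also $\|g(x)\|^2\le2(\delta^*)^2+2(\psi^\top x)^2$.
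\end{proof}

\section{Proof of Theorem \ref{thm:main}}

Let $x_v(t)=\theta_v(t)-\theta^*$. Given $\beta\in(0,1/8]$, take $L$ from Eq.~\eqref{eq:L} and set
\[
U_t=E\left[L(x_1(t),\dots,x_N(t))\right],\qquad
G_t=\frac1{N^2}\sum_{v=1}^Nf(x_v(t)).
\]
By the definition of $L$,
\begin{equation}\label{eq:ends}
E\|\bar x(t)\|^2\le U_t,\qquad U_0\le R_0+4\beta\hat R_0.
\end{equation}

\begin{lemma}\label{lem:step}
If $0<(1+\gamma)\alpha_t\le\beta\le1/8$, then
\begin{equation}\label{eq:step}
U_{t+1}\le U_t-\alpha_tE\left[(2-\beta)f(\bar x(t))+5\beta G_t\right]
+2(1+4\beta)\frac{\alpha_t^2\sigma^2}{N}.
\end{equation}
\end{lemma}

\begin{proof}
Condition on the current errors $\mathbf x=(x_1,\dots,x_N)$. The next errors are $\mathbf x+\alpha_t\mathbf g$, where $g_1,\dots,g_N$ are independent and $g_v$ is distributed as $g(x_v)$. Thus $E[g_v]=-Ax_v$ and $E[\bar g]=-A\bar x$. Expanding the quadratic form $L$ and using Lemma~\ref{lem:direction}(a),
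\[
E\left[L(\mathbf x+\alpha_t\mathbf g)\right]
=L(\mathbf x)-\alpha_t\left[2f(\bar x)+8\beta G_t\right]+\alpha_t^2E\left[L(\mathbf g)\right].
\]
Variances of independent vectors add, so $E\|\bar g\|^2\le\|A\bar x\|^2+N^{-2}\sum_vE\|g_v\|^2$. By Lemma~\ref{lem:direction}(b) and $2(1+4\beta)\le3$,
\[
E\left[L(\mathbf g)\right]\le\|A\bar x\|^2+\frac{1+4\beta}{N^2}\sum_vE\|g_v\|^2
\le(1+\gamma)\left[f(\bar x)+3G_t\right]+2(1+4\beta)\frac{\sigma^2}{N}.
\]
Substitute this above, use $\alpha_t^2(1+\gamma)\le\alpha_t\beta$, and take the expectation over $\mathbf x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Each part is a consequence of Eq.~\eqref{eq:step}.

\medskip
\noindent\textbf{Proof of part (a):} Take $\beta=(1+\gamma)\alpha$, so that $\beta\le\alpha/(1-\gamma)\le1/8$. Discard $G_t\ge0$ and sum Eq.~\eqref{eq:step} over $t=0,\dots,T-1$. Since $4\alpha\le1$, Lemma~\ref{lem:direction}(a) and Eq.~\eqref{eq:ends} give $U_T\ge\alpha(2-\beta)E[f(\bar x(T))]$. Therefore
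\[
\alpha(2-\beta)\sum_{t=0}^TE\left[f(\bar x(t))\right]
\le R_0+4\beta\hat R_0+2T(1+4\beta)\frac{\alpha^2\sigma^2}{N}.
\]
Now $\frac1{2-\beta}\le\frac{1+\beta}2$, $(1+\beta)(1+4\beta)\le1+6\beta$, and $R_0\le\hat R_0$. As $f$ is convex and nonnegative,\footnote{Algorithm~\ref{algo} averages over $0\le t\le T$, as the running average of \citet{liu2021distributed} does. The ranges $0\le t\le T-1$ and $1\le t\le T$ also appear in their proof. Eq.~\eqref{eq:sharp-a} holds for all three choices.}
\begin{equation}\label{eq:sharp-a}
E\left[f(\hat\theta(T)-\theta^*)\right]\le\frac1T\sum_{t=0}^TE\left[f(\bar x(t))\right]
\le\frac{R_0+6\beta\hat R_0}{2\alpha T}+(1+6\beta)\frac{\alpha\sigma^2}{N}.
\end{equation}
Part (a) follows because $6\beta\le8\alpha/(1-\gamma)$ and $N\ge1$.

\medskip
\noindent\textbf{Proof of part (b):} Put $\alpha=1/\sqrt T\le(1-\gamma)/8$ in part (a).

\medskip
\noindent\textbf{Proof of part (c):} Here $\alpha_t\le\alpha/\tau=(1-\gamma)/8$, so we may take $\beta=1/8$. By Lemma~\ref{lem:direction}(a), the expectation in Eq.~\eqref{eq:step} is at least
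\[
\tfrac54E\left[f(\bar x(t))+4\beta G_t\right]\ge\tfrac54(1-\gamma)\omega\,U_t.
\]
Writing $k=t+\tau\ge16$ and $C=2\alpha^2\sigma^2/N$, and using $\alpha_t(1-\gamma)\omega=2/k$, we get
\[
U_{t+1}\le\left(1-\frac5{2k}\right)U_t+\frac{3C}{2k^2}.
\]
We claim that $U_t\le C/k+\tau^2U_0/k^2$. This is clear at $t=0$. If it holds at $t$, then
\[
U_{t+1}\le\left(1-\frac1k\right)\frac Ck+\left(1-\frac5{2k}\right)\frac{\tau^2U_0}{k^2}
\le\frac C{k+1}+\frac{\tau^2U_0}{(k+1)^2},
\]
because $1-\frac5{2k}\le(1-\frac1k)^2$ and $(1-\frac1k)\frac1k\le\frac1{k+1}$. This proves the claim. By Eq.~\eqref{eq:ends}, $U_0\le\frac32\hat R_0$, and so for every $t$,
\begin{equation}\label{eq:sharp-c}
E\|\bar\theta(t)-\theta^*\|^2\le\frac{2\alpha^2\sigma^2/N}{t+\tau}+\frac{3\tau^2\hat R_0}{2(t+\tau)^2}.
\end{equation}
Finally, $\tau=4\omega\alpha^2\le4\alpha^2$ and $\tau\hat R_0\le\hat\zeta$ give $\frac32\tau^2\hat R_0\le6\alpha^2\hat\zeta$. Hence Eq.~\eqref{eq:sharp-c} at time $t+1$ implies part (c).
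\end{proof}

\end{document}
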